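# An effective Łojasiewicz inequality and the rate of global convergence for polynomial semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser and Viana proved that, under a generalized Łojasiewicz inequality, the feasible limit points of a safeguarded augmented Lagrangian method for nonlinear semidefinite programming satisfy the Trace-AKKT condition. We make this theorem quantitative when the constraint is a polynomial matrix of degree $d$ in $n$ variables, with diagonal blocks of order at most $b$. The objective is only continuously differentiable, no constraint qualification is assumed, and the subproblems are solved only to approximate stationarity. At the nearly feasible iterates in a given ball, the complementarity residual is $O(\rho^{-1/(2N-1)})$, where $\rho$ is the penalty parameter, $N=(c_0bd)^n$ and $c_0$ is an absolute constant. For all $n$, $b$ and $d\ge2$ we give a problem on which no run converging to the solution beats the same rate with $N=(2bd/3)^n$. The main tool is a gradient inequality for eigenvalues in which $N$ is, for fixed $n$, polynomial in the order of the matrix.

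**Keywords** Nonlinear semidefinite programming · Sequential optimality conditions · Augmented Lagrangian · Łojasiewicz inequality

**Mathematics Subject Classification** 90C22 · 90C30 · 90C60 · 14P10

## 1 Introduction

Nonlinear semidefinite programming (NLSDP) asks for a minimizer of a smooth function $f$ subject to a matrix inequality $G(x)\preceq0$. In many applications the entries of $G$ are polynomials of low degree, while the order of $G$ may be large. Bilinear matrix inequalities are a familiar instance. These problems need not have Lagrange multipliers, so algorithms for them are often analysed through sequential optimality conditions.

Andreani, Haeser and Viana [5] carried out such an analysis for the safeguarded augmented Lagrangian method of [1,21]. Their Theorem 6 assumes a generalized Łojasiewicz inequality for the infeasibility measure $P(x):=\|[G(x)]_+\|^2$. It shows that the primal and dual iterates satisfy $\langle\Omega^k,G(x^k)\rangle\to0$ along subsequences converging to feasible points. This extends a result of [6] for nonlinear programming. The trace was later replaced by the Jordan product [2], and the theory was extended to general cones [3].

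These theorems do not say how fast complementarity is attained. For nonlinear programming, the multipliers stay bounded under the error bound condition [4,13], and then complementarity is attained as fast as feasibility. The complexity bounds of [8] need no constraint qualification, but their measure of complementarity does not control the product of the multiplier and the constraint.

In this paper we determine the worst-case rate for polynomial constraints, up to an absolute constant in the base of the exponent. Let $G$ have degree at most $d$ in $n$ variables and diagonal blocks of order at most $b$. Put $N:=(c_0bd)^n$, where $c_0$ is an absolute constant. We prove that the nearly feasible iterates in a given ball satisfy

$$
\|[G(x^k)]_+\|\le C\rho_k^{-N/(2N-1)},\qquad \|\Omega^kG(x^k)\|\le C\rho_k^{-1/(2N-1)},
$$

where $\rho_k$ is the penalty parameter (Theorem 2). The algorithm is that of [5], unchanged. For $d\ge2$, the number $N$ cannot be replaced by one smaller than $(2bd/3)^n$, however the subproblems are solved (Theorem 3).

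Passing from a Łojasiewicz inequality for $P$ to a rate follows the argument of [5,6]. The new part is the exponent in that inequality (Theorem 1). For a polynomial of degree $d$ in $n$ variables, D'Acunto and Kurdyka [10] proved the gradient inequality with exponent $1-1/N$, where $N=d(3d-3)^{n-1}$. The explicit results for $m\times m$ matrices that we know of add variables and then apply this bound. Dinh and Pham [11] treat the largest eigenvalue in this way, with $N$ exponential in $mn$; see also [17]. Writing $P(x)=\min_Y\|G(x)+Y^2\|^2$ gives $N$ exponential in $m^2$. Bounds for general semialgebraic functions [7] depend on the degree of the polynomials describing the graph, and for $P$, which is a sum over a subset of the eigenvalues, that degree can be exponential in $m$.

We avoid this growth by replacing eigenvalues with ratios of minors. For fixed $n$ and $d\ge2$, the resulting $N$ is $O(m^n)$, and this order is optimal.

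Three limitations should be noted. The rates require polynomial constraints. The multiplicative constants depend on the problem and are not estimated. Our value of $c_0$ is very large, so for small matrices the earlier bounds are numerically better.

The plan is the following. Section 2 fixes the notation and recalls the tools we need. Section 3 proves the gradient inequality, and Sect. 4 applies it to the augmented Lagrangian method. Section 5 contains the lower bounds, and Sect. 6 some final remarks.

## 2 Preliminaries

We study the problem

$$
\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f(x),\quad\text{subject to}\quad G(x)\preceq0, \tag{NLSDP}
$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $G$ takes values in the space $\mathbb S^m$ of symmetric $m\times m$ matrices. The feasible set is $\mathscr F$. We write $\langle A,B\rangle:=\operatorname{tr}(AB)$ and use the Frobenius norm. The projection $[A]_+$ onto the positive semidefinite cone is nonexpansive, and $\|[A]_+\|$ is the distance from $A$ to the negative semidefinite cone.

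The vector $DG(x)^*\Omega$ has components $\langle\partial_iG(x),\Omega\rangle$, and the Lagrangian is $L(x,\Omega):=f(x)+\langle G(x),\Omega\rangle$. The function $P(x):=\|[G(x)]_+\|^2$ is continuously differentiable, with $\nabla P(x)=2DG(x)^*[G(x)]_+$; see [16] and [5, Lemma 5]. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Definition 1** ([2,5]) A point $\bar x\in\mathscr F$ satisfies the Trace-Approximate-KKT (TAKKT) condition if there are $x^k\to\bar x$ and $\Omega^k\succeq0$ with $\nabla_xL(x^k,\Omega^k)\to0$ and $\langle\Omega^k,G(x^k)\rangle\to0$. It satisfies the Complementary-Approximate-KKT (CAKKT) condition if the last requirement is strengthened to $\Omega^kG(x^k)+G(x^k)\Omega^k\to0$.

The following assumption is in force throughout.

**Assumption 1** The entries of $G$ are polynomials of degree at most $d\ge1$, and $G$ is block diagonal with blocks of order at most $b$.

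One may always take $b=m$, while $b=1$ corresponds to nonlinear programming. We set

$$
N:=(c_0bd)^n,\qquad c_0:=2\cdot20^{14}. \tag{1}
$$

The first tool concerns principal pivot transforms. It appears in [18] and rests on Tucker's formula for their principal minors. We include the short proof. For an index set $I$, the matrix $A_{II}$ is the corresponding principal submatrix, and the empty determinant is $1$.

**Lemma 1** *Let $A$ be symmetric, let $I$ maximize $|\det A_{II}|$ over all index sets, and let $J$ be the complement of $I$. Then all entries of*

$$
T:=\begin{pmatrix}-A_{II}^{-1}&A_{II}^{-1}A_{IJ}\\ A_{JI}A_{II}^{-1}&A_{JJ}-A_{JI}A_{II}^{-1}A_{IJ}\end{pmatrix}
$$

*have modulus at most $\sqrt2$.*

*Proof* Let $Q$ have the rows of $A$ in the positions $I$ and the rows of the identity elsewhere. Then $\det Q=\det A_{II}$. Moreover, $TQ$ has the rows of minus the identity in the positions $I$ and the rows of $A$ elsewhere.

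Given an index set $K$, replace the rows of $T$ outside $K$ by those of the identity, and multiply on the right by $Q$. Up to signs, the product has the rows of $A$ in the positions $K':=I\triangle K$ and those of the identity elsewhere. Hence $|\det T_{KK}|=|\det A_{K'K'}|/|\det A_{II}|\le1$. Sets with one and two elements give $|T_{ii}|\le1$ and $|T_{ii}T_{jj}-T_{ij}^2|\le1$. □

We also use Sard's theorem and two classical facts. The first combines semialgebraic choice with the Newton–Puiseux theorem. The second is the bihomogeneous Bézout theorem.

**Lemma 2** ([9]) *Let $\Gamma\subset\mathbb R^l$ be semialgebraic, and let $A:\Gamma\to(0,\infty)$ be semialgebraic with infimum zero. Then there are $t_0>0$ and $\zeta:(0,t_0)\to\Gamma$ with $A(\zeta(t))=t$ such that, for some integer $\ell\ge1$, the coordinates of $\zeta$ are convergent Laurent series in $t^{1/\ell}$ with finitely many negative powers.*

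**Lemma 3** ([19]) *A system of $n+l$ polynomial equations in $\mathbb C^n\times\mathbb C^l$, each of degree at most $D_1$ in the first group of variables and at most $D_2$ in the second, has at most $\binom{n+l}{n}D_1^nD_2^l$ nonsingular solutions.*

## 3 An effective gradient inequality for polynomial matrices

If $y$ is a unit eigenvector of $G(x)$ for a simple eigenvalue $\lambda>0$, then $\lambda^{-1}DG(x)^*(yy^T)$ is the gradient of $\log\lambda$. Our aim is to show that convex combinations of these vectors are large when the eigenvalues are small. We first express them through rational functions of low degree. Multiple eigenvalues need no separate treatment.

**Lemma 4** *There is a finite family $\mathscr R$ of pairs $(\sigma,\phi)=(p/q,\,u/w)$, where $p,q,u,w$ are polynomials of degree at most $2bd$, with the following property. If $y$ is a unit eigenvector of $G(x)$ with eigenvalue $\lambda>0$, then $\lambda^{-1}DG(x)^*(yy^T)$ is a convex combination of vectors*

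$$
\frac{\nabla\sigma(x)}{\sigma(x)}+\nabla\phi(x)
$$

*for which $(\sigma,\phi)\in\mathscr R$, $p(x)q(x)w(x)\ne0$, $|\sigma(x)|\le2b\lambda$ and $|\phi(x)|<6b^3$.*

*Proof* The nonzero block components of $y$ are eigenvectors of the blocks of $G(x)$ for the eigenvalue $\lambda$. After normalizing them, $DG(x)^*(yy^T)$ is a convex combination of the corresponding vectors for the blocks. We may therefore assume that $G$ is a single block, of order at most $b$.

Choose $I$ and $J$ as in Lemma 1 for the matrix $G(x)/\lambda$. Near $x$, define the matrix functions

$$
E:=G_{II}^{-1},\qquad W:=EG_{IJ},\qquad S:=G_{JJ}-G_{JI}EG_{IJ}.
$$

Up to sign, each of their entries is a minor of $G$ divided by $\det G_{II}$. By Lemma 1, the entries of $\lambda E(x)$, $W(x)$ and $S(x)/\lambda$ have modulus at most $\sqrt2$.

Keep $y$ and $\lambda$ fixed and put $\hat y:=y_I+Wy_J$. Near $x$ we have the identity

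$$
y^TGy=\hat y^TG_{II}\hat y+y_J^TSy_J. \tag{2}
$$

At $x$, the eigenvalue equation gives $G_{II}\hat y=\lambda y_I$, that is, $\hat y=\lambda Ey_I$. Evaluating (2) at $x$ yields

$$
1=y_I^T(\lambda E)y_I+y_J^T(S/\lambda)y_J. \tag{3}
$$

Let $\partial$ be any partial derivative. Differentiating (2) at $x$ and using $\partial E=-E(\partial G_{II})E$, we obtain

$$
\lambda^{-1}y^T(\partial G)y=-\lambda\,y_I^T(\partial E)y_I+2y_I^T(\partial W)y_J+\lambda^{-1}y_J^T(\partial S)y_J. \tag{4}
$$

Since $\sum_{i,j}|y_iy_j|\le b$, equation (3) shows that some entry of $S(x)/\lambda$ or of $\lambda E(x)$ has modulus at least $1/b$. Let $\sigma$ be the corresponding entry of $S$ in the first case, and the reciprocal of the corresponding entry of $E$ in the second. In both cases, $\theta:=\sigma(x)/\lambda$ satisfies $1/(2b)\le|\theta|\le2b$. Therefore the entries of

$$
\Phi:=\begin{pmatrix}-\sigma E&W\\ W^T&S/\sigma\end{pmatrix}
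$$

have modulus less than $3b$ at $x$. At this point we also have

$$
-\lambda\,\partial E=\theta^{-1}\partial(-\sigma E)+\lambda E\,\frac{\partial\sigma}{\sigma},\qquad
\frac{\partial S}{\lambda}=\theta\,\partial(S/\sigma)+\frac S\lambda\,\frac{\partial\sigma}{\sigma}.
$$

Substitute these expressions in (4). By (3), the coefficient of $\partial\sigma/\sigma$ is exactly one. Hence

$$
\lambda^{-1}DG(x)^*(yy^T)=\frac{\nabla\sigma(x)}{\sigma(x)}+\sum_{i,j}\beta_{ij}\nabla\Phi_{ij}(x),\qquad|\beta_{ij}|\le2b|y_iy_j|.
$$

As $\sum_{i,j}|\beta_{ij}|\le2b^2$, the last sum lies in the convex hull of the gradients of the functions $\phi=\pm2b^2\Phi_{ij}$.

The function $\sigma$ is, up to sign, a ratio of two minors, both nonzero at $x$. Each $\phi$ is $\pm2b^2$ times a ratio of products of at most two minors, with denominator nonzero at $x$. These pairs have the required degrees, and only finitely many of them can occur. □

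The next lemma treats convex combinations of such vectors. Bounding a Łojasiewicz exponent by Bézout's theorem on a polar curve is an idea from [10,12], and differentiating along a selected curve is as in [15]. Here we arrange the equations so that only the $n$ original variables occur with high degree.

**Lemma 5** *For $i=0,\dots,n$, let $\sigma_i=p_i/q_i$ and $\phi_i=u_i/w_i$, where all the polynomials have degree at most $e:=2bd$. Fix $R,K>0$. For $\mu\in\mathbb R^n$ write $\mu_0:=1-\mu_1-\dots-\mu_n$. Let $\mathscr U$ be the set of all $z=(x,\mu)$ such that $\|x\|<R$ and*

$$
p_i(x)q_i(x)w_i(x)\ne0,\qquad|\phi_i(x)|<K,\qquad\mu_i>0\qquad(i=0,\dots,n).
$$

*On $\mathscr U$ define*

$$
\xi:=\sum_{i=0}^n\mu_i\Big(\frac{\nabla\sigma_i}{\sigma_i}+\nabla\phi_i\Big),\qquad H:=1+\|\xi\|^2,\qquad A:=\sum_{i=0}^n\sigma_i^2.
$$

*Then $H^NA$ is bounded away from zero on $\mathscr U$.*

*Proof* Suppose not. Then $\Psi:=N\log H+\log A$ is unbounded below on $\mathscr U$.

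(i) *Construction of a curve.* Let $h_1,\dots,h_{5n+6}$ be the polynomials

$$
p_i,\quad q_i,\quad w_i,\quad K^2w_i^2-u_i^2,\quad\mu_i\quad(i=0,\dots,n),\qquad R^2-\|x\|^2,
$$

and put $g:=\prod_jh_j^2$. The set $\mathscr U$ is open and bounded, and $g$ is positive on it and zero on its boundary. Thus $\mathscr U_\epsilon:=\{z\in\mathscr U\mid g(z)\ge\epsilon\}$ is compact for every $\epsilon>0$.

By Sard's theorem, choose a regular value $a\in\mathbb R^{2n}$ of the rational map

$$
\Theta:\mathscr U\times\mathbb R\to\mathbb R^{2n},\qquad\Theta(z,\eta):=\nabla\Psi(z)-\eta\nabla\log g(z).
$$

Choose also regular values $\epsilon_j\downarrow0$ of $g$ with $\mathscr U_{\epsilon_j}\neq\emptyset$, and let $z^j$ minimize $\Psi(z)-\langle a,z\rangle$ on $\mathscr U_{\epsilon_j}$. These sets exhaust the bounded set $\mathscr U$, so $\Psi(z^j)\to-\infty$. Since $H\ge1$, also $A(z^j)\to0$. The Lagrange multiplier rule gives $\eta_j$ with $\Theta(z^j,\eta_j)=a$.

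We may therefore apply Lemma 2 to $\Gamma:=\{\Theta=a,\ H^NA\le1\}$. It provides a curve $\zeta(t)=(z(t),\eta(t))$ such that

$$
\Theta(\zeta(t))=a,\qquad A(z(t))=t,\qquad H(z(t))^N\,t\le1. \tag{5}
$$

Let $\ell$ be the least positive integer for which $\zeta$ is a Laurent series in $s=t^{1/\ell}$.

The Jacobian of $(\Theta,A)$ is nonsingular at $\zeta(t)$. Indeed, the kernel of $D\Theta$ is one-dimensional because $a$ is a regular value. It contains $\zeta'(t)$, and the derivative of $A$ in this direction equals one.

(ii) *The bound $\ell\le N$.* Introduce variables $\nu_j$ standing for $1/h_j$. Say that a polynomial in $(x,\mu,\eta,\nu)$ has *type* $r$ if its degree is at most $re$ in $x$ and at most $r$ in $(\mu,\eta,\nu)$. Types add under multiplication. Since $\partial\nu_j=-\nu_j^2\partial h_j$, differentiation with respect to a coordinate of $z$ raises the type by at most two.

The components of $\xi$ are represented by polynomials of type 3, because

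$$
\frac{\nabla\sigma_i}{\sigma_i}+\nabla\phi_i=\frac{\nabla p_i}{p_i}-\frac{\nabla q_i}{q_i}+\frac{\nabla u_i}{w_i}-\frac{u_i\nabla w_i}{w_i^2}.
$$

Thus $H$ has type 6, while $A$ has type 2. Consider the system

$$
\begin{aligned}
&NA\nabla H+H\nabla A-HA\Big(a+2\eta\sum_j\nu_j\nabla h_j\Big)=0,\\
&A=t,\qquad\nu_jh_j=1\quad(j=1,\dots,5n+6).
\end{aligned} \tag{6}
$$

It has $7n+7$ equations, all of type 10, in the $n$ variables $x$ and $6n+7$ further variables. The number $N$ enters only as a coefficient. By Lemma 3, for each $t$ the number of nonsingular complex solutions is at most

$$
\binom{7n+7}{n}(10e)^n10^{6n+7}\le20^{7n+7}e^n\le N. \tag{7}
$$

When $\nu_j=1/h_j$, the first line of (6) reads $HA(\Theta-a)=0$. By (i), the point $\zeta(t)$, completed with these values of $\nu$, is a nonsingular solution of (6).

Regard this solution as a meromorphic function of $s$ near $0\in\mathbb C$. By the identity theorem, it solves (6) with $t=s^\ell$, and the Jacobian determinant does not vanish on a small punctured disc. If $\omega\neq1$ is an $\ell$th root of unity, the minimality of $\ell$ shows that the solution is not invariant under $s\mapsto\omega s$. Hence, for small $s>0$, the $\ell$ roots of unity give $\ell$ distinct nonsingular solutions of the same system. Now (7) gives $\ell\le N$.

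(iii) *Differentiation along the curve.* The series $x(t)$ and $\phi_i(x(t))$ are bounded, so they contain no negative powers. Therefore

$$
t\|x'(t)\|=O(t^{1/\ell}),\qquad t\,\frac{d}{dt}\phi_i(x(t))\to0.
$$

Each $\sigma_i(x(t))$ is nonzero and satisfies $\sigma_i(x(t))^2\le t$. Its leading exponent in $t$ is thus at least $1/2$, and $t\frac{d}{dt}\log|\sigma_i(x(t))|$ converges to that exponent. The weights $\mu_i(t)$ are positive and sum to one, so

$$
t\,\langle\xi(z(t)),x'(t)\rangle\ge\tfrac12-o(1).
$$

It follows that $\|\xi(z(t))\|\ge ct^{-1/\ell}$ for small $t$. Since $\ell\le N$, we get $H(z(t))^Nt\ge ct^{1-2N/\ell}\to\infty$, contradicting (5). □

The two lemmas give the main result of this section.

**Theorem 1** *Let Assumption 1 hold and let $N$ be given by (1). For every closed ball $B\subset\mathbb R^n$ there are $C,t_0>0$ with the following property. Let $x\in B$ and $0<t\le t_0$. Let $\Omega$ be a nonnegative combination of matrices $yy^T$, where each $y$ is an eigenvector of $G(x)$ with eigenvalue in $(0,t]$. Then*

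$$
\langle\Omega,G(x)\rangle\le C\,t^{1/N}\,\|DG(x)^*\Omega\|. \tag{8}
$$

*Proof* Suppose $\Omega\ne0$. Write $\Omega=\sum_j\alpha_jy_jy_j^T$, with $\alpha_j\ge0$, unit eigenvectors $y_j$ and eigenvalues $\lambda_j\in(0,t]$. Then

$$
\xi:=\frac{DG(x)^*\Omega}{\langle\Omega,G(x)\rangle}=\sum_j\frac{\alpha_j\lambda_j}{\sum_i\alpha_i\lambda_i}\,\lambda_j^{-1}DG(x)^*(y_jy_j^T)
$$

is a convex combination of the vectors in Lemma 4. By Carathéodory's theorem, at most $n+1$ of them are needed. Repeating one if necessary, we may use exactly $n+1$, all with positive weights.

Apply Lemma 5 with $K=6b^3$ and $R>\max_{x\in B}\|x\|$. There are finitely many $(n+1)$-tuples in $\mathscr R$, so one positive lower bound serves for all of them. Since $A\le(n+1)(2bt)^2$, we obtain $1+\|\xi\|^2\ge ct^{-2/N}$, with $c$ independent of $x$, $t$ and $\Omega$. For $t_0$ small enough, this gives (8). □

*Remark 1* The Clarke subgradients of $x\mapsto\lambda_{\max}(G(x))$ are the vectors $DG(x)^*\Omega$, where $\Omega$ is a convex combination of matrices $yy^T$ formed from unit eigenvectors for the largest eigenvalue. Applying Theorem 1 to $\pm(G-\lambda_0I)$ gives the gradient inequality of [11] at any level $\lambda_0$, with exponent $1-(c_0md)^{-n}$.

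For the algorithm we need the case $\Omega=[G(x)]_+$.

**Corollary 1** *Under Assumption 1, for every closed ball $B$ there are $C,\delta>0$ such that all $x\in B$ with $P(x)\le\delta$ satisfy*

$$
\|[G(x)]_+\|^{2-1/N}\le C\|\nabla P(x)\|, \tag{9}
$$

$$
\operatorname{dist}(x,\mathscr F)\le C\|[G(x)]_+\|^{1/N}. \tag{10}
$$

*Proof* For infeasible $x$, take $\Omega=[G(x)]_+$ and $t=\|[G(x)]_+\|$ in (8). This gives (9).

The passage to (10) is standard. Let $B'$ be the concentric ball with radius larger by one, and put $h:=P^{1/(2N)}$. By (9) on $B'$, there is $c_1>0$ with $\|\nabla h\|\ge2c_1$ at the points of $B'$ where $0<P\le\delta$. Decrease $\delta$ so that $\delta^{1/(2N)}\le c_1$.

Given $x\in B$ with $P(x)\le\delta$, let $x'$ minimize $h(\cdot)+c_1\|\cdot-x\|$ over $\mathbb R^n$. Then $P(x')\le\delta$ and $\|x'-x\|\le h(x)/c_1\le1$. If $P(x')>0$, optimality gives $\|\nabla h(x')\|\le c_1$, a contradiction. Hence $x'\in\mathscr F$, which proves (10). □

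An error bound like (10) can also be obtained by applying [10] to the coefficients of the characteristic polynomials of the blocks. However, an error bound does not yield (9), which is the inequality that matters when the subproblems are solved only to stationarity.

*Example 1* (The error bound does not determine the gradient inequality) For an integer $j\ge1$, consider the scalar constraint

$$
G(x_1,x_2):=3x_1^4-8x_1^3x_2^j+6x_1^2x_2^{2j}.
$$

We have $G\ge x_1^4/3$ and $\mathscr F=\{x_1=0\}$, so the error bound holds with exponent $1/4$ for every $j$. On the curve $x_1=x_2^j$, however, $G=x_2^{4j}$ and $\nabla G=(0,4jx_2^{4j-1})$. Thus (9) fails near the origin if $N$ is replaced by a number smaller than $4j$.

## 4 The rate at which an augmented Lagrangian algorithm generates TAKKT sequences

For $\rho>0$, the augmented Lagrangian is

$$
L_\rho(x,\Omega):=f(x)+\frac1{2\rho}\Big(\|[\Omega+\rho G(x)]_+\|^2-\|\Omega\|^2\Big).
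$$

It satisfies $\nabla_xL_\rho(x,\Omega)=\nabla_xL(x,[\Omega+\rho G(x)]_+)$. We recall the method analysed in [5].

---

**Algorithm 1** Safeguarded augmented Lagrangian method

**Step 0.** Choose $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, $\Omega^{\max}\succeq0$ and positive tolerances $\varepsilon_k\to0$. Let $\mathscr S:=\{X\mid0\preceq X\preceq\Omega^{\max}\}$, choose $\bar\Omega^1\in\mathscr S$ and set $k:=1$.

**Step 1.** Find any $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\bar\Omega^k)\|\le\varepsilon_k$.

**Step 2.** Put $\Omega^k:=[\bar\Omega^k+\rho_kG(x^k)]_+$ and $V^k:=(\Omega^k-\bar\Omega^k)/\rho_k$. If $k=1$ or $\|V^k\|\le\tau\|V^{k-1}\|$, set $\rho_{k+1}:=\rho_k$. Otherwise set $\rho_{k+1}:=\gamma\rho_k$.

**Step 3.** Let $\bar\Omega^{k+1}$ be the projection of $\Omega^k$ onto $\mathscr S$. Increase $k$ and return to Step 1.

---

We write $M:=\max_{X\in\mathscr S}\|X\|$ and

$$
v_k:=\|V^k\|,\qquad r_k:=\max\big\{\|\Omega^kG(x^k)\|,\ |\langle\Omega^k,G(x^k)\rangle|\big\}.
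$$

The residual $r_k$ controls both complementarity measures in Definition 1, while Step 1 gives $\|\nabla_xL(x^k,\Omega^k)\|\le\varepsilon_k$. The next lemma collects elementary estimates of the kind used in [5].

**Lemma 6** *The iterates of Algorithm 1 have the following properties.*

*a) $G(x^k)\preceq V^k$ and $\Omega^kG(x^k)=\Omega^kV^k$. Hence $r_k\le\|\Omega^k\|v_k\le Mv_k+\rho_kv_k^2$.*

*b) $\|[G(x^k)]_+\|\le v_k\le\|[G(x^k)]_+\|+2M/\rho_k$.*

*c) For each closed ball $B$ there is $C$ with $\rho_k\|\nabla P(x^k)\|\le C$ whenever $x^k\in B$.*

*d) $v_k\to0$ along every subsequence that converges to a feasible point.*

*Proof* Put $Y:=G(x^k)+\bar\Omega^k/\rho_k$. Then $\Omega^k=\rho_k[Y]_+$ and $G(x^k)-V^k=Y-[Y]_+$. The last matrix is negative semidefinite, and its product with $[Y]_+$ is zero. This proves a) and the first inequality in b).

Nonexpansiveness gives $\|\Omega^k-\rho_k[G(x^k)]_+\|\le M$. This implies the second inequality in b), and also

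$$
\tfrac12\rho_k\|\nabla P(x^k)\|\le\varepsilon_k+\|\nabla f(x^k)\|+M\|DG(x^k)\|,
$$

which proves c). Statement d) follows from b) if $\rho_k\to\infty$, and from Step 2 otherwise. □

We can now state the quantitative form of [5, Theorem 6].

**Theorem 2** *Let $f$ be continuously differentiable, let Assumption 1 hold, and let $N$ be given by (1). For every closed ball $B$ there are $\delta,C>0$ such that every iterate of Algorithm 1 with $x^k\in B$ and $P(x^k)\le\delta$ satisfies*

$$
\|[G(x^k)]_+\|\le v_k\le C\rho_k^{-N/(2N-1)}, \tag{11}
$$

$$
r_k+\operatorname{dist}(x^k,\mathscr F)\le C\min\big\{v_k^{1/N},\ \rho_k^{-1/(2N-1)}\big\}. \tag{12}
$$

*Here $\delta$ depends only on $G$ and $B$, while $C$ also depends on $f$, $\rho_1$, $M$ and $\sup_k\varepsilon_k$. In particular, both estimates eventually hold along every subsequence converging to a feasible point, and that point satisfies TAKKT and CAKKT.*

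*Proof* Take $\delta$ from Corollary 1. By (9) and Lemma 6 c),

$$
\|[G(x^k)]_+\|^{2-1/N}\le C/\rho_k .
$$

Since $\rho_k\ge\rho_1$ and $N/(2N-1)\le1$, Lemma 6 b) now gives (11).

Inequality (11) shows that $v_k$ is bounded and that $\rho_kv_k^2\le Cv_k^{1/N}$. Hence $r_k\le Cv_k^{1/N}$ by Lemma 6 a). By (10), the same bound holds for the distance to $\mathscr F$. A second use of (11) completes the proof of (12). The last assertion follows from Lemma 6 d). □

The theorem also bounds the number of outer iterations. We count them as in [8], now for a stopping test that includes the product $\Omega^kG(x^k)$.

**Corollary 2** *In the setting of Theorem 2, suppose that all iterates lie in $B$. There is $C>1$ with the following property. Let $\varepsilon\in(0,1)$, and let $k_\varepsilon$ be such that $\varepsilon_k\le\varepsilon$ for all $k\ge k_\varepsilon$. Then, at some iteration*

$$
k\le k_\varepsilon+\frac{(2N-1)\log^2(C/\varepsilon)}{\log\gamma\,\log(1/\tau)},
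$$

*one of the following holds:*

*(i) $\|\nabla_xL(x^k,\Omega^k)\|\le\varepsilon$, $\|[G(x^k)]_+\|\le\varepsilon$ and $r_k\le\varepsilon$;*

*(ii) $P(x^k)>\delta$ and $\|\nabla P(x^k)\|\le\varepsilon$.*

*Proof* Consider the consecutive iterations, starting at $k_\varepsilon$, at which both tests fail. By Theorem 2 and Lemma 6 c), they satisfy $\rho_k<(C/\varepsilon)^{2N-1}$. After enlarging $C$, the penalty parameter takes at most $(2N-1)\log(C/\varepsilon)/\log\gamma$ values on them.

Now consider a group of these iterations with the same penalty parameter. At each of them, except possibly the first and the last, $v_k\le\tau v_{k-1}$. The sequence $\{v_k\}$ is bounded by Lemma 6 b). Thus, after a number of these reductions independent of $\varepsilon$, we have $P(x^k)\le v_k^2\le\delta$, and then (11) gives $\rho_kv_k^2\le C$.

After $j$ further reductions, Lemma 6 a) gives $v_k\le C\tau^j$ and $r_k\le C\tau^j$. Since test (i) fails, the group has at most $\log(C/\varepsilon)/\log(1/\tau)$ elements, again after enlarging $C$. Multiplying the two bounds proves the result. □

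## 5 Sharpness of the exponent

One might suspect that the factor $b^n$ in (1) is an artifact of working with minors. In this section we show that it is necessary, already for quadratic constraints. Chains of inequalities $x_i^\kappa\le x_{i+1}$ are a classical source of large exponents; see [14,20] for examples of this kind. We realize each link of such a chain by a small tridiagonal block of low degree.

*Example 2* (A problem with slow complementarity) Given $n,b\ge1$ and $d\ge2$, set

$$
p:=\lfloor d/2\rfloor,\qquad\kappa:=2bp,\qquad N_0:=\kappa^n\ge(2bd/3)^n.
$$

Define $F(s,w)\in\mathbb S^b$ by its quadratic form

$$
y^TF(s,w)y:=s^{2p}y_b^2-wy_1^2-\sum_{j=1}^{b-1}(y_{j+1}-s^py_j)^2.
$$

With the convention $x_{n+1}:=0$, consider the problem

$$
\text{Minimize }-x_1,\quad\text{subject to}\quad G(x):=\operatorname{diag}\big(F(x_1,x_2),\dots,F(x_n,x_{n+1})\big)\preceq0. \tag{13}
$$

Assumption 1 holds. At $y=(1,s^p,\dots,s^{(b-1)p})$, the quadratic form equals $s^\kappa-w$. Hence, on bounded sets,

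$$
x_i^\kappa\le x_{i+1}+C\|[G(x)]_+\|\qquad(i=1,\dots,n). \tag{14}
$$

Since $\kappa$ is even and $G(0)\preceq0$, we have $\mathscr F=\{0\}$.

We will also need the Schur complement of a block. Write

$$
F(s,w)=\begin{pmatrix}\alpha(s)-w&\beta(s)^T\\ \beta(s)&-D(s)\end{pmatrix},
$$

where $D(0)$ is the identity, and $\beta$ and $D$ are absent if $b=1$. For small $s$, the maximum of $y^TF(s,w)y$ subject to $y_1=1$ is attained at $y(s):=(1,D(s)^{-1}\beta(s))$. In the variables $z_j:=y_{j+1}-s^py_j$, the function being maximized is

$$
\Big(s^{bp}+\sum_{j=1}^{b-1}s^{(b-j)p}z_j\Big)^2-\|z\|^2-w.
$$

Its maximum is $\psi(s)-w$, where

$$
\psi(s):=\frac{s^\kappa}{1-\sum_{j=1}^{b-1}s^{2pj}}.
$$

Differentiating the maximum value, we find that for small $s$

$$
y(s)^T\partial_sF(s,w)\,y(s)=\psi'(s),\qquad|\psi'(s)|\le C|s|^{\kappa-1}. \tag{15}
$$

**Theorem 3** *Apply Algorithm 1, with any admissible parameters, to problem (13). Along every subsequence converging to the solution $0$, we have $\rho_k\to\infty$, and there is $c>0$ such that eventually*

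$$
\|[G(x^k)]_+\|\ge c\rho_k^{-N_0/(2N_0-1)},\qquad\langle\Omega^k,G(x^k)\rangle\ge c\rho_k^{-1/(2N_0-1)}. \tag{16}
$$

*Moreover, all subproblems have global minimizers, and if these are chosen in Step 1, then $x^k\to0$.*

*Proof* We work along the subsequence and omit the index $k$. By Lemma 6 d) and Theorem 2, $v\to0$ and $\Omega G(x)\to0$.

Let $\Omega_i$ be the $i$th diagonal block of $\Omega$, and let $\mu_i\ge0$ be its upper left entry. Since $G$ is block diagonal, $\Omega_iF(x_i,x_{i+1})\to0$. Write $\Omega_i=\begin{pmatrix}\mu_i&a^T\\ a&Z\end{pmatrix}$. The last $b-1$ columns of the product give

$$
\mu_i\beta^T-a^TD\to0,\qquad a\beta^T-ZD\to0,
$$

where $\beta$ and $D$ are evaluated at $x_i$. As $\beta$ and $D^{-1}$ are bounded, it follows that

$$
\Omega_i=\mu_i\,y(x_i)y(x_i)^T+o(1).
$$

Put $\mu_0:=1$. By (15), the condition $\nabla_xL(x,\Omega)\to0$ becomes

$$
\mu_i\psi'(x_i)-\mu_{i-1}\to0\qquad(i=1,\dots,n).
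$$

Since $\psi'(x_i)\to0$, induction shows that $\mu_i\to\infty$ and $\mu_i\psi'(x_i)/\mu_{i-1}\to1$ for $i\ge1$. Therefore

$$
\mu_n\prod_{i=1}^n\psi'(x_i)\to1. \tag{17}
$$

On the other hand, (14), Lemma 6 b) and backward induction give $|x_i|\le Cv^{1/\kappa^{n+1-i}}$. Using (15) and $(\kappa-1)\sum_{j=1}^n\kappa^{-j}=1-1/N_0$, we obtain

$$
\prod_{i=1}^n|\psi'(x_i)|\le Cv^{1-1/N_0}.
$$

Together with (17), this shows that eventually $v>0$ and $\|\Omega\|\ge\mu_n\ge cv^{1/N_0-1}$.

Now $\|\Omega-\rho V\|\le M$ and $\|\Omega\|\to\infty$. Hence $\rho v\to\infty$, so $\rho\to\infty$, and $\rho v\ge cv^{1/N_0-1}$. The last inequality can be written as

$$
v\ge c\rho^{-N_0/(2N_0-1)}.
$$

Because $\rho v\to\infty$, Lemma 6 eventually gives

$$
\|[G(x)]_+\|\ge v-\frac{2M}{\rho}\ge\frac v2,\qquad\langle\Omega,G(x)\rangle=\langle\Omega,V\rangle\ge\rho v^2-Mv\ge\frac{\rho v^2}{2}.
$$

This proves (16).

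For the last assertion, note that $\|x\|\le C(1+\|[G(x)]_+\|)$ on all of $\mathbb R^n$. If $b\ge2$, this holds because the last diagonal entry of the $i$th block is $x_i^{2p}-1$. If $b=1$, it follows from (14), which then holds globally with constant one. Thus $L_\rho(\cdot,\bar\Omega)$ is coercive and has a global minimizer.

If $x^k$ is such a minimizer, then

$$
-x_1^k+\langle\bar\Omega^k,V^k\rangle+\frac{\rho_k}2v_k^2=L_{\rho_k}(x^k,\bar\Omega^k)\le L_{\rho_k}(0,\bar\Omega^k)\le0,
$$

so $\rho_kv_k^2\le C(1+v_k)$. This gives $v_k\to0$ if $\rho_k\to\infty$, and Step 2 gives the same conclusion otherwise. Hence $\{x^k\}$ is bounded and all its limit points are feasible, which means that $x^k\to0$. □

Since $\rho_k\le\rho_1\gamma^{k-1}$, every run converging to the solution of (13) eventually satisfies $r_k\ge c\gamma^{-k/(2N_0-1)}$. The iteration bound of Corollary 2 is therefore optimal up to the value of $c_0$ and one logarithmic factor.

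The same example shows that the exponents of Sect. 3 are sharp. If Theorem 1 or inequality (9) held for (13) with some $N'\in[1,N_0)$ in place of $N$, the proof of Theorem 2 would contradict (16).

Finally, suppose that only the order $m\ge n$ of the matrix is prescribed. Take $b=\lfloor m/n\rfloor$ in Example 2 and complete the diagonal with entries $-1$, which does not change $P$. For $d\ge2$, the best $N$ that works in (9) for all $m\times m$ matrices of degree at most $d$ then satisfies

$$
\Big(\frac{md}{3n}\Big)^n\le N\le(c_0md)^n.
$$

## 6 Conclusions

For polynomial matrix constraints, the global convergence theorem of [5] holds with an explicit exponent, without a constraint qualification and without any change in the algorithm. When $d\ge2$, the worst-case exponent is governed by a number between $(2bd/3)^n$ and $(c_0bd)^n$. Thus the order of the largest block has the same effect on the exponent as the degree, and the upper bound does not depend on the number of blocks.

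We have not tried to optimize $c_0$, and we have not bounded the multiplicative constants in terms of the coefficients of $G$. Two further gaps remain: the logarithmic factor in the iteration count, and the factor $n$ in the base when only the total order $m$ is prescribed. Since Theorem 1 allows arbitrary nonnegative weights on the eigenvectors, it may also be useful for other exterior penalty functions.
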